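\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\dual}[1]{\left\langle #1\right\rangle}
\newcommand{\nm}[1]{\left\lVert #1\right\rVert}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{define}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{\Large\bf A chain-rule proof of the high-resolution ODE theorem\\ for first-order methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Luo (arXiv:2603.07075) showed that a first-order method which can be written as $X^+=\Phi(X,\sqrt s)$ with $\Phi(X,0)=X$ has a unique $O((\sqrt s)^r)$-resolution ordinary differential equation (ODE), given by an explicit recursion. The usual proofs expand the flow of this ODE to high order. We obtain existence, uniqueness and the recursion by differentiating one explicit function, once, along a curve. The argument uses only the derivatives that occur in the recursion. In particular, it covers the $O(\sqrt s)$-resolution ODEs of the heavy-ball (HB) method and Nesterov's accelerated gradient (NAG) for $C^2$ objectives, whose solutions need not be twice differentiable. We also give short direct analyses of the corrected HB and primal-dual hybrid gradient (PDHG) schemes of Wang and Luo. The result for PDHG is false as originally stated, and we prove an amended version.
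\end{abstract}

\section{Introduction}
Many first-order methods with step size $s$ can be written, after a change of variables, as a one-step discrete-time algorithm (DTA)
\begin{equation}\label{eq:dta}
X^+=\Phi(X,\tau),\qquad \Phi(X,0)=X,\qquad \tau=\sqrt s.
\end{equation}
For example, the HB iteration $x_{k+1}=x_k+\beta(x_k-x_{k-1})-s\nabla F(x_k)$ takes this form in the variables $x_k$ and $v_k=(x_k-x_{k-1})/\tau$, provided that $\beta\to1$ as $\tau\to0$. One then looks for an ODE whose solution at time $\tau$ reproduces $X^+$ to a prescribed order.

\subsection{High-resolution models}
Su, Boyd and Cand\`es \cite{SBC} derived a limiting ODE for NAG. Shi et al.\ \cite{Shi} kept terms of order $\sqrt s$, and could thereby tell NAG from HB. Lu \cite{Lu} defined resolution ODEs of every order for methods without momentum. Wang and Luo \cite{WL} brought momentum and variable parameters into this framework through the template \eqref{eq:dta}. Their main theorem \cite[Theorem 3.1]{WL}, from which they derive their models of accelerated methods, says that \eqref{eq:dta} has exactly one resolution ODE of each order $r$ and gives a recursion for its coefficients.

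\subsection{Existing proofs}\label{sec:old}
In \cite{WL} the theorem is deduced from \cite[Theorem 1]{Lu}. Lu's proof is the classical one from backward error analysis \cite[Section IX.1]{HLW}, and a concise recent version is given by Gelfreich and Vieiro \cite[Theorem 1]{GV}. It has three steps.
\begin{enumerate}
\item[(i)] Expand the solution in time to order $r+1$. The vector field depends on $\tau$, so the remainder must be controlled uniformly in $\tau$.
\item[(ii)] Expand the $k$-th time derivative of the solution in powers of $\tau$, by induction on $k$.
\item[(iii)] Collect equal powers and match them with those of $\Phi$.
\end{enumerate}
For uniqueness, these steps are applied to every competing ODE, which must therefore be smooth too. A second approach, due to Reich \cite{Reich}, reads each new coefficient off the leading error of the previous truncated flow. It relies on smooth dependence of flows on parameters, and the explicit recursion needs a further computation.

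These arguments are short, but both pass through a high-order expansion of the flow. This suggests the following question.

\smallskip
\noindent\textit{{\bf Question}: can the theorem, including its recursion, be proved without expanding the flow?}

\subsection{Main contributions}
We show that it can. Let $V$ be the vector field defined by the recursion. We read the recursion as saying that an explicit function $U$ approximately solves the \emph{linear} equation $\partial_tU=\nabla U\,V$, starting from the identity and ending at $\Phi$. The chain rule then gives
\[
X(\tau)-\Phi(X(0),\tau)=\int_0^\tau\big(I+O(\tau)\big)\big[X'-V(X)\big]\dd t+o(\tau^{r+1})
\]
for $C^1$ curves that stay within $O(\tau)$ of their starting point. If the curve solves $X'=V(X)$, the integral vanishes, which is existence. If it solves a different ODE of the same format, the integral is too large, which is uniqueness. Steps (i) and (ii) are gone, and a competing ODE only has to be continuous.

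The tools are old. The function $U$ is a truncated Lie series. Differentiating $U(\tau-t,X(t))$ is the device behind the integral remainder in Taylor's formula and behind the Alekseev--Gr\"obner formula \cite[Section I.14]{HNW}. Debussche and Faou \cite[Section 4]{DF} used approximate solutions of a modified Kolmogorov equation, the stochastic counterpart of our linear equation, in weak backward error analysis. Our contribution is to apply the device to a series truncated by total degree, with its top terms frozen at the initial point, so that one identity proves the whole theorem.

Independently of this, we revisit the two discrete convergence results of \cite{WL}. We amend the one for corrected PDHG, and prove the one for corrected HB by adding three inequalities.

\subsection{Notations and organization}
Let $\Omega$ be an open subset of a finite dimensional Hilbert space $\mathcal X$, and let $\Phi:\Omega\times[0,\tau_0]\to\mathcal X$. Allowing $\Omega\ne\mathcal X$ accommodates the positive clock variable used in \cite{WL} for variable parameters. The symbol $\nabla$ denotes the gradient or Jacobian in the state variable. We write $\mathcal F_L^1$ for the convex functions with $L$-Lipschitz gradient, and $\mathcal S^1_{\mu,L}$ for the $\mu$-strongly convex ones among them. By \cite[Theorem 2.1.5]{Nes}, every $F\in\mathcal F_L^1$ satisfies
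\begin{gather}
0\le F(y)-F(x)-\dual{\nabla F(x),y-x}\le\tfrac L2\nm{y-x}^2,\label{eq:descent}\\
\nm{\nabla F(x)-\nabla F(y)}^2\le L\dual{\nabla F(x)-\nabla F(y),x-y}.\label{eq:coco}
\end{gather}

Section~\ref{sec:main} contains the main theorem and its complete proof, and the rest of Section~\ref{sec:frame} draws consequences. Sections~\ref{sec:pdhg} and~\ref{sec:hb} treat the two corrected schemes. Section~\ref{sec:con} concludes.

\section{The $O((\sqrt s)^r)$-Resolution Framework}\label{sec:frame}
\subsection{The high-resolution ODE}\label{sec:main}
Fix an integer $r\ge0$. In \cite{WL} the map $\Phi$ is assumed to be sufficiently smooth. We only need that, for each $X\in\Omega$,
\begin{equation}\label{eq:A}
\Phi(X,\tau)=X+\sum_{j=1}^{r+1}\frac{\tau^j}{j!}\Phi_j(X)+o(\tau^{r+1}),\qquad\text{where }\Phi_j\in C^{r+1-j}(\Omega).
\end{equation}
This holds with $\Phi_j=\partial_\tau^j\Phi(\cdot,0)$ whenever $\Phi\in C^{r+1}$ and $\Phi(X,0)=X$.

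Given continuous maps $\Gamma_0,\dots,\Gamma_r:\Omega\to\mathcal X$, consider
\begin{equation}\label{eq:ode}
X'=V(X):=\Gamma_0(X)+\tau\Gamma_1(X)+\dots+\tau^r\Gamma_r(X),\qquad X(0)=\xi.
\end{equation}
On a closed ball in $\Omega$ centered at $\xi$, the field $V$ is bounded by a constant $C$ independent of $\tau\le1$. So for small $\tau$ a solution exists on $[0,\tau]$ by Peano's theorem, and every solution satisfies
\begin{equation}\label{eq:near}
X(0)=\xi,\qquad\nm{X(t)-\xi}\le C\tau\quad\text{for }0\le t\le\tau.
\end{equation}

\begin{define}[\cite{Lu,WL}]
The system \eqref{eq:ode} is an $O((\sqrt s)^r)$-resolution ODE of a DTA, with respect to an equivalent template \eqref{eq:dta}, if for every $\xi\in\Omega$ its solutions satisfy $\nm{X(\tau)-\Phi(\xi,\tau)}=o(\tau^{r+1})$ as $\tau\to0$.
\end{define}

The initial value problem may have several solutions. Both halves of the proof below apply to any choice of them, so it does not matter whether the definition is required of one solution or of all.

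\begin{thm}[{cf.\ \cite[Theorem 3.1]{WL}}]\label{thm:main}
Suppose a DTA has an equivalent template \eqref{eq:dta} satisfying \eqref{eq:A}. Then it has exactly one $O((\sqrt s)^r)$-resolution ODE with respect to this template. The coefficients are
\begin{equation}\label{eq:Gamma}
\Gamma_0=\Phi_1,\qquad
\Gamma_j=\frac{\Phi_{j+1}}{(j+1)!}-\sum_{k=2}^{j+1}\frac{H_{k,j+1-k}}{k!},\quad1\le j\le r,
\end{equation}
where, for $i\ge0$ and $k+i\le r+1$,
\begin{equation}\label{eq:H}
H_{1,i}=\Gamma_i,\qquad H_{k,i}=\sum_{l=0}^i\nabla H_{k-1,l}\,\Gamma_{i-l},\quad k\ge2.
\end{equation}
\end{thm}

\begin{proof}
For $k\ge2$, the sum in \eqref{eq:H} involves only maps $H_{k',i'}$ with $k'+i'<k+i$. Hence \eqref{eq:Gamma} and \eqref{eq:H} define maps $H_{k,i}\in C^{r+1-k-i}(\Omega)$, in increasing order of $k+i$. Let $V$ be the resulting field in \eqref{eq:ode}. Put $H_{0,0}(Y)=Y$ and $H_{0,i}=0$ for $i\ge1$, so that the sum formula in \eqref{eq:H} also holds for $k=1$.

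Fix $\xi\in\Omega$ and define the $C^1$ function
\[
U(t,Y):=\sum_{k+i\le r}\frac{t^k\tau^i}{k!}H_{k,i}(Y)+\sum_{k+i=r+1}\frac{t^k\tau^i}{k!}H_{k,i}(\xi),
\]
where $k,i\ge0$. All estimates below are for $\tau\to0$, uniformly in $0\le t\le\tau$ and $\nm{Y-\xi}\le C\tau$, with $C$ any fixed constant. Clearly $U(0,Y)=Y$ and $\nabla U=I+O(\tau)$. By \eqref{eq:Gamma}, the coefficient of $\tau^{j+1}$ in $U(\tau,\xi)$ is $\Phi_{j+1}(\xi)/(j+1)!$, so
\[
U(\tau,\xi)=\Phi(\xi,\tau)+o(\tau^{r+1}).
\]
Multiplying out $\nabla U\,V$ and using \eqref{eq:H}, we get
\begin{equation}\label{eq:transport}
\nabla U(t,Y)V(Y)=\sum_{k+i\le r}\frac{t^k\tau^i}{k!}H_{k+1,i}(Y)+O(\tau^{r+1})=\partial_tU(t,Y)+o(\tau^r).
\end{equation}
The second equality holds by continuity, because $\partial_tU$ is the displayed sum with $\xi$ in place of $Y$ in the terms with $k+i=r$.

Now take any $C^1$ curves $X$, one for each small $\tau$, that satisfy \eqref{eq:near}. The derivative of $t\mapsto U(\tau-t,X(t))$ is $\nabla U\,X'-\partial_tU$, which equals $\nabla U\,[X'-V(X)]+o(\tau^r)$ by \eqref{eq:transport}. Integrating over $[0,\tau]$ gives
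\begin{equation}\label{eq:key}
X(\tau)-\Phi(\xi,\tau)=\int_0^\tau\big(I+O(\tau)\big)\big[X'(t)-V(X(t))\big]\dd t+o(\tau^{r+1}).
\end{equation}

\emph{Existence.} If $X'=V(X)$, the integral is zero. Thus \eqref{eq:Gamma} gives a resolution ODE.

\emph{Uniqueness.} Let $\widetilde\Gamma_0,\dots,\widetilde\Gamma_r$ be a different list of continuous coefficients. Take the least $j$ with $\widetilde\Gamma_j\ne\Gamma_j$, and choose $\xi$ with $d:=\widetilde\Gamma_j(\xi)-\Gamma_j(\xi)\ne0$. Solutions of $X'=\sum_i\tau^i\widetilde\Gamma_i(X)$ starting at $\xi$ satisfy \eqref{eq:near}, and hence $X'-V(X)=\tau^jd+o(\tau^j)$. By \eqref{eq:key},
\[
X(\tau)-\Phi(\xi,\tau)=\tau^{j+1}d+o(\tau^{j+1}).
\]
Since $j\le r$, this is not $o(\tau^{r+1})$.
\end{proof}

\begin{rem}
The statement in \cite{WL} also lists maps $H_{k,i}$ with $k+i>r+1$, but these never enter \eqref{eq:Gamma}. The proof does not use the relation $\tau=\sqrt s$. With $\tau=s$ it gives \cite[Theorem 1]{Lu}, which is \cite[Theorem 2.1]{WL}.
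\end{rem}

\subsection{Error estimates}
One more derivative gives the bounds of \cite[Remark 3.1]{WL} by the standard accumulation of local errors. We state them on compact sets, since smoothness alone does not provide global Lipschitz constants.

\begin{coro}
Suppose $\Phi\in C^{r+2}$ in \eqref{eq:dta}. Let $K\subset\Omega$ be compact and let $T>0$. There are $C,\varepsilon>0$ with the following property. If $\tau\le\varepsilon$, if $X:[0,T]\to K$ solves the resolution ODE, and if $X_{k+1}=\Phi(X_k,\tau)$ with $\nm{X(0)-X_0}\le\varepsilon$, then
\[
\nm{X(k\tau)-X_k}\le C\big(k\tau^{r+2}+\nm{X(0)-X_0}\big)\qquad\text{for }k\tau\le T.
\]
For equal initial values, the error is thus $O(s^{(r+2)/2})$ after one step and $O(s^{(r+1)/2})$ up to time $T$.
\end{coro}
\begin{proof}
All the maps $H_{k,i}$ are now $C^1$. So the remainders in \eqref{eq:A} and \eqref{eq:transport} become $O(\tau^{r+2})$ and $O(\tau^{r+1})$, and the one in \eqref{eq:key} becomes $O(\tau^{r+2})$, uniformly for $\xi\in K$. Choose $\delta>0$ so that the closed $\delta$-neighborhood of $K$ lies in $\Omega$. On this neighborhood $\nabla\Phi=I+O(\tau)$. Therefore $e_k:=\nm{X(k\tau)-X_k}$ satisfies
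\[
e_{k+1}\le(1+C_1\tau)e_k+C_1\tau^{r+2}
\]
for some constant $C_1$, as long as $e_k\le\delta$. By induction $e_k\le\exp(C_1T)(e_0+C_1k\tau^{r+2})$, since for small $\varepsilon$ this bound stays below $\delta$ while $k\tau\le T$.
\end{proof}

\subsection{Application to HB and NAG}
Let $\alpha,\beta,\lambda$ be smooth functions of $\tau$ with $\alpha(0)=\beta(0)=1$, and consider
\begin{equation}\label{eq:mom}
\Phi(x,v,\tau)=\begin{bmatrix}x+\tau\alpha v-\tau^2\lambda\nabla F(x)\\ \beta v-\tau\nabla F(x)\end{bmatrix}.
\end{equation}
The templates of \cite{WL} are $(\alpha,\lambda)=(\beta,1)$ for HB, and $(\alpha,\lambda)=(\beta^2,1+\beta)$ for NAG with constant momentum $\beta$.

\begin{coro}
If $F\in C^{r+1}(\R^n)$, then \eqref{eq:mom} has a unique $O((\sqrt s)^r)$-resolution ODE. For $r=1$ it is
\begin{equation}\label{eq:mom-ode}
\begin{bmatrix}x\\v\end{bmatrix}'=
\begin{bmatrix}v\\ \beta'(0)v-\nabla F(x)\end{bmatrix}
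+\frac{\sqrt s}2\begin{bmatrix}
(2\alpha'(0)-\beta'(0))v-(2\lambda(0)-1)\nabla F(x)\\
(\beta''(0)-\beta'(0)^2)v+\nabla^2F(x)v+\beta'(0)\nabla F(x)
\end{bmatrix}.
\end{equation}
\end{coro}
\begin{proof}
The components of each $\Phi_j$, $j\ge1$, are linear combinations of $v$ and $\nabla F(x)$. They are therefore $C^r$, and \eqref{eq:A} holds. Explicitly,
\[
\Phi_1=\begin{bmatrix}v\\ \beta'(0)v-\nabla F(x)\end{bmatrix},\qquad
\Phi_2=\begin{bmatrix}2\alpha'(0)v-2\lambda(0)\nabla F(x)\\ \beta''(0)v\end{bmatrix}.
\]
Theorem~\ref{thm:main} gives $\Gamma_0=\Phi_1$ and $2\Gamma_1=\Phi_2-\nabla\Phi_1\Phi_1$, which is \eqref{eq:mom-ode}.
\end{proof}

\begin{rem}
This recovers \cite[Corollaries 3.1--3.3]{WL} under their stated regularity $F\in C^2$. At that regularity, step (i) of Section~\ref{sec:old} cannot be carried out as written. Indeed, let $n=1$ and let $F''$ be continuous and nowhere differentiable, with $1\le F''\le2$. If $v(0)\ne0$ and $\tau$ is small, then $v$ and $x'$ do not vanish on $[0,\tau]$, so $x$ has a $C^1$ inverse. By \eqref{eq:mom-ode}, $v'$ is a $C^1$ function of $t$ plus $\frac\tau2F''(x)v$. Hence $v''$ exists at no point of $(0,\tau)$.
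\end{rem}

\section{PDHG with $O(s)$-Correction}\label{sec:pdhg}
Let $\mathcal L(x,y)=F(x)+\dual{y,Ax}-G(y)$, with $F,G\in\mathcal F_L^1$, have a saddle point $Z^*=(x^*,y^*)$. For $Z=(x,y)$, put
\[
Q=\begin{bmatrix}0&A^\top\\-A&0\end{bmatrix},\quad
R=\begin{bmatrix}(\eta_1+2\theta\eta_2)I&0\\0&(\eta_1-2\eta_2)I\end{bmatrix},\quad
M(Z)=\begin{bmatrix}\nabla F(x)\\\nabla G(y)\end{bmatrix}+QZ.
\]
The corrected PDHG scheme of \cite{WL} is
\begin{equation}\label{eq:cpdhg}\tag{cPDHG}
Z_{k+1}=Z_k-s\big(I-\tfrac s2QR\big)M(Z_k),
\end{equation}
with parameters
\begin{equation}\label{eq:eta}
\theta\ge-1,\qquad\eta_2\ge0,\qquad2\eta_2<\eta_1<4-2\theta\eta_2.
\end{equation}
For invertible $A$ and small $s$, \cite[Theorem 4.2]{WL} asserts linear convergence throughout this range. That is not true. Take $\mathcal L(x,y)=xy$ on $\R^2$, $\theta=\eta_1=1$ and $\eta_2=1/4$. Then
\[
Z_{k+1}=\begin{bmatrix}1-s^2/4&-s\\s&1-3s^2/4\end{bmatrix}Z_k.
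\]
The determinant is $1+3s^4/16>1$, so there are unbounded orbits for every $s>0$. The proof in \cite{WL} omits the factor $s$ when it substitutes for $Z_{k+1}-Z_k$ in the linear term. The following version holds when $\eta_1-2\eta_2>1$ and $s$ is small.

\begin{thm}
Assume \eqref{eq:eta}, $s>0$ and $\omega:=\eta_1-2\eta_2-(1+2s\nm A)^2-4Ls>0$. Let $\bar Z_k=(\bar x_k,\bar y_k)$ be the average of the iterates $Z_0,\dots,Z_k$ of \eqref{eq:cpdhg}. Then
\[
\mathcal L(\bar x_k,y^*)-\mathcal L(x^*,\bar y_k)\le\frac{\nm{Z_0-Z^*}^2}{s(k+1)},\qquad
\nm{Q(\bar Z_k-Z^*)}^2\le\frac{2\nm{Z_0-Z^*}^2}{\omega s^2(k+1)}.
\]
If $A$ is invertible, then $\nm{Z_k-Z^*}^2\le\big(1-\tfrac12\omega s^2\sigma_{\min}^2(A)\big)^k\nm{Z_0-Z^*}^2$.
\end{thm}
\begin{proof}
Write $z=Z_k-Z^*$, $m=M(Z_k)$, $h=m-Qz$ and $\delta=\dual{m,z}=\dual{h,z}$. Since $M(Z^*)=0$, the components of $h$ are $\nabla F(x_k)-\nabla F(x^*)$ and $\nabla G(y_k)-\nabla G(y^*)$. So \eqref{eq:coco} gives $\nm h^2\le L\delta$. Using $Q^\top=-Q$ and $(\eta_1-2\eta_2)I\preceq R\preceq4I$, we find
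\begin{align*}
D_k:=\nm z^2-\nm{Z_{k+1}-Z^*}^2
&=2s\delta+s^2\dual{Rm,m-h}-s^2\nm{(I-\tfrac s2QR)m}^2\\
&\ge2s\delta+(\omega+4Ls)s^2\nm m^2-4s^2\nm m\nm h\\
&\ge s\delta+\omega s^2\nm m^2,
\end{align*}
where the last step is $4s^2\nm m\nm h\le4Ls^3\nm m^2+s\nm h^2/L$. Convexity gives $\delta\ge\mathcal L(x_k,y^*)-\mathcal L(x^*,y_k)$. Also $\nm{Qz}^2\le2\nm m^2+2L\delta$, and $\omega Ls<1$ because $\omega+4Ls<3$. Hence
\[
D_k\ge s\big[\mathcal L(x_k,y^*)-\mathcal L(x^*,y_k)\big],\qquad D_k\ge\tfrac12\omega s^2\nm{Qz}^2.
\]
Summation and Jensen's inequality give the two ergodic bounds. The linear rate follows from $\nm{Qz}\ge\sigma_{\min}(A)\nm z$.
\end{proof}

\section{HB with $O(\sqrt s)$-Correction}\label{sec:hb}
Let $F\in\mathcal S^1_{\mu,L}$, with $\mu>0$, have minimizer $x^*$. For $\eta,s>0$, put
\[
a=\sqrt{\mu s}\,(1-3\eta\sqrt{\mu s}),\qquad
c=\sqrt{\mu s}\,\big(1+\tfrac52\eta\sqrt{\mu s}\big),\qquad
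\gamma=\tfrac32\eta s,\qquad b=\frac{\mu a}c.
\]
In this notation, the corrected HB scheme of \cite{WL} is
\begin{equation}\label{eq:chb}\tag{cHB}
\left\{\begin{aligned}
x_{k+1}-x_k&=a(w_k-x_{k+1})-\gamma\nabla F(x_k),\\
w_{k+1}-w_k&=c(x_{k+1}-w_{k+1})-\tfrac c\mu\nabla F(x_{k+1}),
\end{aligned}\right.
\end{equation}
and its Lyapunov function is $\mathcal E_k=F(x_k)-F(x^*)+\frac b2\nm{w_k-x^*}^2$. The scheme has the form of the Hessian-driven method of Chen and Luo \cite{CL}. In both papers the analysis starts from a strong Lyapunov property of a flow and then controls the discretization errors. We bypass the flow by adding inequalities, in the familiar style of potential-function proofs \cite{BG,AST}.

\begin{thm}[{cf.\ \cite[Theorem 5.2]{WL}}]
Assume $3\eta\sqrt{\mu s}<1$ and
\begin{equation}\label{eq:cond}
9L\eta^2s+4\big(1+\tfrac52\eta\sqrt{\mu s}\big)(1-3\eta\sqrt{\mu s})\le12\eta.
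\end{equation}
Then $(1+a)\mathcal E_{k+1}\le\mathcal E_k$, and hence $\mathcal E_k\le(1+a)^{-k}\mathcal E_0$, for all $k\ge0$.
\end{thm}
\begin{proof}
We have $0<a\le c$, and \eqref{eq:cond} multiplied by $s/4$ reads $L\gamma^2+ac/\mu\le2\gamma$. Normalize $x^*=0$ and $F(x^*)=0$. Put $g=\nabla F(x_{k+1})$ and $u=x_k+\gamma g$. By \eqref{eq:descent},
\[
F(x_{k+1})+\dual{g,u-x_{k+1}}\le F(u)\le F(x_k)+\gamma\dual{\nabla F(x_k),g}+\tfrac12L\gamma^2\nm g^2.
\]
Substituting the $x$-update gives the first inequality below. The second is strong convexity. The third is convexity of $\nm\cdot^2$ applied to $(1+c)w_{k+1}=(w_k-\frac c\mu g)+cx_{k+1}$, together with $bc=a\mu$:
\begin{align*}
F(x_{k+1})&\le F(x_k)+a\dual{g,w_k-x_{k+1}}-\big(\gamma-\tfrac12L\gamma^2\big)\nm g^2,\\
aF(x_{k+1})&\le a\dual{g,x_{k+1}}-\tfrac{a\mu}2\nm{x_{k+1}}^2,\\
(1+c)\tfrac b2\nm{w_{k+1}}^2&\le\tfrac b2\nm{w_k}^2-a\dual{g,w_k}+\tfrac{ac}{2\mu}\nm g^2+\tfrac{a\mu}2\nm{x_{k+1}}^2.
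\end{align*}
Add the three. The inner products and the terms in $\nm{x_{k+1}}^2$ cancel, and the coefficient of $\nm g^2$ is nonpositive. So the right-hand side is at most $\mathcal E_k$. The left-hand side is at least $(1+a)\mathcal E_{k+1}$, since $c\ge a$.
\end{proof}

\begin{rem}
The statement of \cite[Theorem 5.2]{WL} prints $3\eta\sqrt{\mu s}>1$. This is a misprint: its proof uses $3\eta\sqrt{\mu s}<1$, which is needed for $a,b>0$.
\end{rem}

\section{Conclusion}\label{sec:con}
The recursion for the resolution ODE expresses an approximate linear transport equation. Integrating that equation along a curve gives \eqref{eq:key}, which contains both existence and uniqueness. This proves the main theorem of \cite{WL} at every order, without higher time derivatives of solutions and without smooth dependence on parameters.

\end{document}
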